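# Lossless Random Projection: Exact Topology and Local Confidence for Support Estimation in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological evaluation of generative models estimates a support by a superlevel set of a kernel density estimator (KDE), after a random projection of the features. Known guarantees for such projections allow a distortion $\varepsilon$ and cost order $\varepsilon^{-2}$ dimensions, which is prohibitive when $\varepsilon$ must be below the sampling error. We show that the distortion can be removed altogether. Take any compactly supported distribution and a Gaussian kernel of height one. A random projection to $O(\log^2(1/\lambda))$ dimensions carries a *reduced density* whose superlevel filtration above $\lambda$ is homotopy equivalent to that of the KDE, with exactly the same critical values. The bound does not depend on the ambient dimension, the sample size or the bandwidth, and order $\log(1/\lambda)$ dimensions are necessary. We also prove a confidence band for the KDE that holds for every distribution in every dimension, has a width determined by the local density, and has the optimal leading constant. Together, these results give valid feature-by-feature topological inference from $n$ corrupted samples in $O(\log^2 n)$ dimensions.

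## 1 Introduction

Precision and recall describe the fidelity and the diversity of a generative model through the supports of the real and generated distributions [1, 2]. These supports must be estimated from noisy features with thousands of coordinates. Kim, Jang, Kim and Yoo [3] proposed TopP&R, which thresholds a KDE at the width of a confidence band, so that the estimate retains the statistically significant topological features [4]. To make this computable, they first apply a random projection.

They point out two limitations. The first concerns the projection. If a kernel window holds about $N$ of the $n$ samples, the band has relative width about $N^{-1/2}$. The Johnson–Lindenstrauss lemma [5] reaches that accuracy only in dimension $N\log n$, and the lemma is optimal [6]. So the band does not protect against features that the projection creates or destroys. The second concerns the band, which has the same width everywhere and therefore discards sparse regions. They regard a local version as difficult, because a homological feature involves all the points that it connects.

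This raises three questions. 1) Must a random projection distort the topology of a density? 2) How many dimensions does that topology occupy? 3) Can its uncertainty be localized without paying for the ambient dimension?

Our approach is to let the projection supply coordinates, while the density values are still computed from the original geometry. The projection then only has to make a certain variational problem convex. Constant accuracy suffices for convexity, and convexity gives an exact conclusion.

We prove 1) that a random projection to $O(\log^2(1/\lambda))$ dimensions preserves the whole filtration above $\lambda$ with no distortion; 2) that for a sample, $O(\log(eN)\log n)$ dimensions suffice in place of $N\log n$, and each reduced density value is given by a convex program; 3) a dimension-free local confidence band with explicit constants; and 4) lower bounds showing which parts of these results cannot be improved.

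## 2 Background

We recall the notions needed for the statements. The cited tools are in Appendix A and earlier work is discussed in Appendix D.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $C,c$ for positive absolute constants. A probability measure $w$ on $\mathbb R^D$ has mean $m(w)$ and variance $\operatorname{Var}(w)=\int|y-m(w)|^2\,dw$. Unless stated otherwise, $A$ is a $k\times D$ matrix with independent $\mathcal N(0,1/k)$ entries. For a probability measure $\mu$ and a bandwidth $h>0$, let
$$f_{\mu,h}(x)=\int e^{-|x-y|^2/2h^2}\,d\mu(y)\in(0,1].$$
Up to a constant factor, this is the Gaussian KDE if $\mu$ is empirical, and the average KDE if $\mu$ is the population. One sample out of $n$ contributes at most $1/n$.

**Precision and Recall.** For a real distribution $P$ and a generated distribution $Q$, these are $Q(\operatorname{supp}P)$ and $P(\operatorname{supp}Q)$. TopP&R replaces the supports by KDE superlevel sets. Counting the samples in such a set is easy in any dimension. The hard tasks are to calibrate the threshold and to find the topology of the set.

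**Persistent homology and diagram.** The sets $\{f\ge s\}$ grow as $s$ decreases. Their homology groups over a field, with the maps induced by inclusion, form the persistent homology of $f$. The diagram $\operatorname{Dgm}_q(f)$ lists the levels at which classes of degree $q$ are born and die. We write $d_B$ for the bottleneck distance.

**Confidence band estimation.** A band bounds the average KDE at all points simultaneously, with probability at least $1-\alpha$. It gives inclusions between sample and population superlevel sets, and hence confidence statements about their topology [4].

## 3 Lossless projection for reliable evaluation

**Overview of the construction.** We write the KDE as a maximum over reweightings of the data. The location $x$ then enters through a single quadratic term, and we apply the projection to that term only.

### 3.1 The reduced density

Let $\mu$ have compact support and put $f=f_{\mu,h}$. For probability measures $w\ll\mu$, define
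$$F(w)=\mathrm{KL}(w\|\mu)+\frac{\operatorname{Var}(w)}{2h^2}.$$
The Gibbs variational principle gives
$$-\log f(x)=\min_w\Big\{F(w)+\frac{|x-m(w)|^2}{2h^2}\Big\},\tag{1}$$
with minimizer $dw_x=e^{-|x-y|^2/2h^2}d\mu/f(x)$. We define the **reduced density** $\tilde f$ on $\mathbb R^k$ by
$$-\log\tilde f(z)=\min_w\Big\{F(w)+\frac{|z-A\,m(w)|^2}{h^2}\Big\}.\tag{2}$$
Write $\tilde w_z$ for the minimizer when it is unique. The **encoder** and **decoder** are
$$\pi(x)=A\,m(w_x),\qquad \iota(z)=m(\tilde w_z).$$
The encoder is one mean-shift step followed by the projection.

**Definition 3.1.** The matrix $A$ is *lossless above $\lambda$* for $(\mu,h)$ if the following hold.

1. On $\{\tilde f\ge\lambda\}$, the minimizer in (2) is unique and $\iota$ is $4$-Lipschitz.
2. For every $s\ge\lambda$, the maps $\pi$ and $\iota$ restrict to mutually inverse homotopy equivalences between $\{f\ge s\}$ and $\{\tilde f\ge s\}$.
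3. The function $\tilde f$ is $C^1$ on $\{\tilde f>\lambda\}$. The map $x\mapsto Ax$ is a value-preserving bijection between the critical points of $f$ and of $\tilde f$ with value above $\lambda$.

The same map $\pi$ serves at every level. So above $\lambda$, the persistent homologies of $f$ and $\tilde f$ are isomorphic in every degree.

### 3.2 A band that follows the density

For $\alpha\in(0,1)$ and $u\in(0,1]$, let
$$\ell(u)=\log\frac1{\alpha u}+3\log\Big(1+\log\frac1{\alpha u}\Big)+32,\qquad b(u)=\sqrt{\frac{2u\,\ell(u)}n},$$
and let $b(0)=0$. For a noise fraction $\rho$, the confidence limits at an observed value $v\in[0,1]$ are
$$B_-(v)=\min_{(v-\rho)_+\le u\le1}\{u-b(u)\}-\frac1n,\qquad B_+(v)=\max\{u\in[0,1]:u-b(u)\le v+\rho\}.$$
Both are nondecreasing in $v$. They require no bootstrap and no grid.

## 4 Exactness with robustness of the reduced density

Our main theorem needs no density, manifold structure or bound on the intrinsic dimension. All proofs for this section are in Appendix B.

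**Theorem 4.1.** *Let $\mu$ be a compactly supported probability measure on $\mathbb R^D$, let $h>0$, and let $0<\lambda\le1/e$. If*
$$k\ge C\log^2(1/\lambda),$$
*then $A$ is lossless above $\lambda$ for $(\mu,h)$ with probability at least $1-e^{-ck}$.*

For a finite sample, one projection serves for all bandwidths and all reweightings, including bootstrap resamples.

**Theorem 4.2.** *Let $\mathcal X\subset\mathbb R^D$ consist of $n\ge2$ points, let $d\ge1$ and $\delta\in(0,1)$, and let $k\ge Cd\log(n/\delta)$. With probability at least $1-\delta$, the following hold for all probability measures $\mu$ on $\mathcal X$ and all $h,\lambda>0$ with $\|f_{\mu,\sqrt2h}\|_\infty\le e^d\lambda$.*

1. *$A$ is lossless above $\lambda$ for $(\mu,h)$.*
2. *For every $z$, the objective in (2) is convex on the polytope $\{w:\int|z-Ay|^2dw\le5dh^2\}$. This polytope contains the minimizer whenever $\tilde f(z)\ge\lambda$.*

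For the empirical measure, $N=n\|f_{\mu,\sqrt2h}\|_\infty\in[1,n]$ is the largest weighted count in a kernel window. Taking $\lambda=1/n$ and $d=\log(eN)$ gives the dimension $O(\log(eN)\log n)$ stated in the introduction.

**Remark 4.3.** The function $\sqrt{-\log\tilde f}$ is $1/h$-Lipschitz, and $\{\tilde f\ge\lambda\}$ lies within $\sqrt{5d}\,h$ of $A\mathcal X$. So $n(C\sqrt d/\varepsilon)^k$ grid cells resolve this function on that set to accuracy $\varepsilon\le1$. For $\lambda=\varepsilon=1/n$ and fixed $\delta$, this is $\exp(O(\log^3n))$ cells, whatever $D$ is.

We now turn to sampling error, under the noise model of [3].

**Assumption 1.** The clean samples $X_1,\dots,X_n$, $n\ge2$, are IID from an arbitrary distribution $P$ on $\mathbb R^D$.

**Assumption 2.** The observed sample is obtained by replacing at most $\rho n$ clean samples by arbitrary points. The matrix $A$ is independent of both samples.

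Fix $h$. Write $f_P=f_{P,h}$, and let $\hat f^0$ and $\hat f$ be the KDEs of the clean and observed samples.

**Theorem 4.4.** *Under Assumption 1, with probability at least $1-\alpha$, every $x\in\mathbb R^D$ satisfies*
$$f_P(x)-\hat f^0(x)\le b\big(f_P(x)\big),\qquad \hat f^0(x)-f_P(x)\le b\big(\hat f^0(x)\big)+\frac1n.$$

At a small level $u$, the width is about $\sqrt{2u\log(1/u)/n}$. Uniformity over all of $\mathbb R^D$ thus costs as much as a Bonferroni correction over $1/u$ points.

**Corollary 4.5.** *Suppose Assumptions 1 and 2 hold and $k\ge C\log n\,\log(n/\delta)$. Let $\tilde f$ be the reduced density of the observed sample. With probability at least $1-\alpha-\delta$, we have $B_-(\hat f)\le f_P\le B_+(\hat f)$ everywhere, and the following hold in every degree $q$.*

1. *The diagrams satisfy*
$$d_B\Big(\operatorname{Dgm}_q\sqrt{\tilde f},\ \operatorname{Dgm}_q\sqrt{f_P}\Big)\le\sqrt\rho+\frac{2+\sqrt{2\ell(1/n)}}{\sqrt n}.$$
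2. *If $1\ge s_1>s_2\ge1/n$ and $B_+(s_2)<s\le B_-(s_1)$, then*
$$\operatorname{rank}\big(H_q\{f_P\ge B_-(s_1)\}\to H_q\{f_P\ge s\}\big)\ \ge\ \operatorname{rank}\big(H_q\{\tilde f\ge s_1\}\to H_q\{\tilde f\ge s_2\}\big).$$

Part 2 addresses both limitations in [3], for the Gaussian kernel. A feature found in $\mathbb R^k$ certifies a feature of the population in $\mathbb R^D$. The margin that it must clear depends only on its own birth and death levels.

## 5 Sanity checks with toy distributions

We test each ingredient on a distribution that can be analyzed by hand. The proofs are in Appendix C.

### 5.1 Projecting the points without correction

**Proposition 5.1.** *Let $\mu$ be uniform on two points at distance $3h$, and let $A\mu$ be its image under $A$. For every $k$, with probability at least $c$,*
$$d_B\big(\operatorname{Dgm}_0f_{\mu,h},\operatorname{Dgm}_0f_{A\mu,h}\big)\ge c/\sqrt k.$$

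The sampling error here is $O(n^{-1/2})$, so the KDE of the projected points needs $k\ge cn$ to match it. This confirms the concern in [3] for the uncorrected projection.

### 5.2 Reducing the dimension further

**Proposition 5.2.** *For every integer $2\le q<2\log(1/\lambda)$, there is a uniform measure $\mu$ on $2q$ points with the following property. Any continuous function on $\mathbb R^k$ with the same persistent homology as $f_{\mu,1}$ above $\lambda$ has $k\ge q$. For the compactly supported kernel $(1-|x|^2)_+^2$, the same holds for every $2\le q\le\lambda^{-1/2}$.*

So a logarithmic dimension is necessary for any method. The kernel also matters, since the second kernel admits no lossless reduction to polylogarithmic dimension. The next result shows that the dimension in Theorem 4.2 is optimal for convexity, even among data-dependent matrices.

**Proposition 5.3.** *For $C\le d\le n^{1/4}$, there are a uniform measure $\mu$ on $n+1$ points and a level $\lambda$ with $\|f_{\mu,\sqrt2}\|_\infty\le e^{d+1}\lambda$ such that the following holds with $h=1$. For every matrix $A$ with at most $cd\log n$ rows, there is a $z$ for which the objective in (2) is nonconvex along a segment on which it is below $\log(1/\lambda)$.*

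### 5.3 Narrowing the band

**Proposition 5.4.** *For every $\alpha\in(0,1)$, Theorem 4.4 becomes false if the factor $2$ in the definition of $b$ is replaced by a smaller constant.*

## 6 Conclusions

Above level $\lambda$, the topology of a Gaussian KDE occupies at most $O(\log^2(1/\lambda))$ dimensions, and a random matrix supplies coordinates for it. The factor $\varepsilon^{-2}$ in earlier guarantees disappears once density values are no longer computed from projected distances. The sampling error can likewise be controlled locally, with no dependence on the ambient dimension. Hence the topology of a high-dimensional support estimate can be computed in low dimension without weakening its confidence guarantee.

# Appendix

## A More Background

**Gibbs variational principle.** For probability measures $w,\mu$ and a $w$-integrable function $\psi$,
$$\int\psi\,dw\le\mathrm{KL}(w\|\mu)+\log\int e^\psi d\mu.\tag{3}$$
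For bounded $\psi$, equality holds exactly when $dw\propto e^\psi d\mu$. We also use $\mathrm{KL}(w\|w')\ge H(w,w')^2$, where $H(w,w')^2=\int(\sqrt{dw}-\sqrt{dw'})^2\le2$.

**Matrix deviation inequality [7].** Let $T$ lie in the unit ball of $\mathbb R^D$, let $g$ be a standard Gaussian vector, and let $r\ge0$. With probability at least $1-2e^{-r^2}$,
$$\sup_{v\in T}\big||Av|-|v|\big|\le\frac C{\sqrt k}\Big(\mathbb E\sup_{v\in T}|\langle g,v\rangle|+r\Big).\tag{4}$$

**Gelfand widths [8].** The kernel of any $k\times n$ matrix with $1\le k<n$ contains a vector $v$ with $\|v\|_1=1$ and $|v|^2\ge c\min\{1,\log(en/k)/k\}$.

**Stability [9].** Suppose two persistence modules are $\varepsilon$-interleaved, and their maps between distinct levels have finite rank. Then their diagrams are within $\varepsilon$ in $d_B$. The rank condition holds for the superlevel sets of a positive continuous function on Euclidean space that vanishes at infinity.

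## B Details and Proofs for Section 4

By scaling, we take $h=1$. Put $t=\log(1/\lambda)$, $V=-\log f$, $\tilde V=-\log\tilde f$, and
$$E(x,w)=F(w)+\tfrac12|x-m(w)|^2,\qquad\tilde E(z,w)=F(w)+|z-Am(w)|^2.$$
We have $E(x,w)=\mathrm{KL}(w\|\mu)+\frac12\int|x-y|^2dw$. So $E$ is convex in $w$, and (3) gives (1). The minimum in (2) is attained, by weak compactness and lower semicontinuity. The function $\sqrt{\tilde V}$ is an infimum of $1$-Lipschitz functions, so it is $1$-Lipschitz.

### B.1 A deterministic criterion

**Claim B.1.** *Let $w$ minimize $\tilde E(z,\cdot)$, and put $m=m(w)$ and $\beta=2(z-Am)$. Then $w$ has the $\mu$-density $p$ given by*
$$\log p(y)=F(w)-\tfrac12|y-m|^2+\langle\beta,A(y-m)\rangle.\tag{5}$$

*Proof.* Let $\psi(y)=-\frac12|y-m|^2+\langle\beta,A(y-m)\rangle$. Move from $w$ towards any $w'$ along a segment. Bound the KL term by convexity and differentiate the other terms at $w$. Minimality gives
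$$\mathrm{KL}(w'\|\mu)-\int\psi\,dw'\ \ge\ \mathrm{KL}(w\|\mu)-\int\psi\,dw=F(w).$$
The equality case of (3) now gives (5). ∎

For a pair $w,w'$, write $v=m(w)-m(w')$ and $H=H(w,w')$.

**Lemma B.2.** *Let $\mathcal W$ be a set of measures with finite KL divergence from $\mu$. Suppose it contains $w_x$ whenever $V(x)\le t$, and every minimizer of $\tilde E(z,\cdot)$ whenever $\tilde V(z)\le t$. Suppose also that*
$$|v|-|Av|\le\tfrac1{10}(|v|+H)\qquad\text{for all }w,w'\in\mathcal W.\tag{6}$$
*Then $A$ is lossless above $\lambda$, and $\tilde E(z,\cdot)$ is convex on every convex subset of $\mathcal W$.*

*Proof.* **Convexity.** Put $\Delta^2=H^2+|Av|^2$. By (6), $|v|\le\frac{10}9|Av|+\frac19H$, so $|v|^2\le\frac43\Delta^2$.

Let $w_\theta=(1-\theta)w+\theta w'$. The amount by which $\mathrm{KL}(w_\theta\|\mu)$ lies below its linear interpolation is
$$(1-\theta)\mathrm{KL}(w\|w_\theta)+\theta\,\mathrm{KL}(w'\|w_\theta)\ \ge\ (1-\theta)H(w,w_\theta)^2+\theta H(w',w_\theta)^2\ \ge\ \theta(1-\theta)H^2.$$
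The term $\frac12\operatorname{Var}(w_\theta)$ lies above its linear interpolation by $\frac12\theta(1-\theta)|v|^2$. The term $|z-Am(w_\theta)|^2$ lies below its own by $\theta(1-\theta)|Av|^2$. Hence, for all $z$ and all $w,w'\in\mathcal W$,
$$\tilde E(z,w_\theta)\le(1-\theta)\tilde E(z,w)+\theta\tilde E(z,w')-\tfrac13\theta(1-\theta)\Delta^2.\tag{7}$$

**The decoder.** Let $w,w'$ be minimizers at $z,z'\in\{\tilde V\le t\}$. Letting $\theta\to0$ in (7) gives $\tilde E(z,w')-\tilde E(z,w)\ge\Delta^2/3$. Adding the symmetric inequality gives
$$\tfrac23\Delta^2\le2\langle z-z',Av\rangle\le2|z-z'|\Delta.$$
So $\Delta\le3|z-z'|$. This proves uniqueness, and it gives $|v|\le4|z-z'|$.

**The homotopies.** For every $w$, both $V(m(w))$ and $\tilde V(Am(w))$ are at most $F(w)$. Therefore
$$\tilde V(\pi(x))\le F(w_x)\le V(x),\qquad V(\iota(z))\le F(\tilde w_z)\le\tilde V(z),$$
so both maps respect all sublevel sets up to level $t$.

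Let $V(x)\le t$ and $z=\pi(x)$. Join $x$ to $m(w_x)$, and then $m(w_x)$ to $\iota(z)$, by segments. On the first segment, $V\le E(\cdot,w_x)\le V(x)$. The points of the second are $m(w_\theta)$, with $w_\theta$ between $w_x$ and $\tilde w_z$. By (7),
$$V(m(w_\theta))\le\tilde E(z,w_\theta)\le\tilde E(z,w_x)=F(w_x)\le V(x).$$

Conversely, let $\tilde V(z)\le t$ and $x=\iota(z)$. Join $z$ to $Ax$, and then $Ax$ to $\pi(x)$. On the first segment, $\tilde V\le\tilde E(\cdot,\tilde w_z)\le\tilde V(z)$. The points of the second are $Am(w_\theta)$, with $w_\theta$ between $\tilde w_z$ and $w_x$. By convexity of $E(x,\cdot)$,
$$\tilde V(Am(w_\theta))\le E(x,w_\theta)\le E(x,\tilde w_z)=F(\tilde w_z)\le\tilde V(z).$$

These paths depend continuously on their starting points. They are homotopies from the identities to $\iota\pi$ and $\pi\iota$, and they stay in each sublevel set. This proves part 2 of Definition 3.1.

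**Critical points.** On the open set $\{\tilde V<t\}$,
$$\tilde E(z',\tilde w_{z'})-\tilde E(z,\tilde w_{z'})\le\tilde V(z')-\tilde V(z)\le\tilde E(z',\tilde w_z)-\tilde E(z,\tilde w_z).$$
Since $\iota$ is continuous, $\tilde V$ is $C^1$ there, with $\nabla\tilde V(z)=2(z-A\iota(z))$. Also $\nabla V(x)=x-m(w_x)$.

Suppose $z$ is critical, and put $x=\iota(z)$. Then $z=Ax$, and (5) with $\beta=0$ gives $\tilde w_z=w_x$. So $x$ is critical and $V(x)=F(w_x)=\tilde V(z)$.

Conversely, suppose $x$ is critical with $V(x)<t$, and put $z=Ax=\pi(x)$. Apply (7) with $w=w_x$ and $w'=\tilde w_z$:
$$V(x)-\tfrac12\theta^2|v|^2\le E(x,w_\theta)-\tfrac12\theta^2|v|^2=F(w_\theta)\le V(x)-\tfrac13\theta(1-\theta)\Delta^2.$$
Letting $\theta\to0$ forces $\Delta=0$. Thus $\iota(Ax)=x$, and $Ax$ is critical. ∎

To verify (6), we use the following estimate.

**Claim B.3.** *Let $Y,Y'$ be independent with law $\bar w=(w+w')/2$. For every seminorm $\|\cdot\|$ on the span of the differences of points of $\operatorname{supp}\mu$,*
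$$\|v\|\le2H\big(\mathbb E\|Y-Y'\|^2\big)^{1/2}.$$

*Proof.* If $p,p'$ are the densities of $w,w'$, then $v=\iint(y-y')(p-p')(y)\,d\mu(y)\,d\bar w(y')$. Factor $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$. Apply Cauchy–Schwarz and use $(\sqrt p+\sqrt{p'})^2d\mu\le4\,d\bar w$. ∎

### B.2 Proof of Theorem 4.1

Here $t\ge1$. Let $\mathcal W$ consist of the probability measures $p\,d\mu$ for which
$$\int p(y)^2e^{|y-a|^2/2}\,d\mu(y)\le e^{176t}\quad\text{for some }a\in\mathbb R^D.\tag{8}$$
This set does not depend on $A$. It contains $w_x$ when $V(x)\le t$, by taking $a=x$. The theorem follows from Lemma B.2 and the next two lemmas.

**Lemma B.4.** *Let $k\ge64t$. With probability at least $1-e^{-k/2}$, the set $\mathcal W$ contains every minimizer of $\tilde E(z,\cdot)$, for every $z$ with $\tilde V(z)\le t$.*

*Proof.* Let $\Lambda(y,a)=|A(y-a)|^2/|y-a|^2$, with $\Lambda(a,a)=0$. Then $\mathbb Ee^{k\Lambda/4}\le2^{k/2}$. By Markov's inequality, with probability at least $1-e^{-k/2}$,
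$$\iint e^{k\Lambda(y,a)/4}\,d\mu(y)\,d\mu(a)\le e^k.$$

Work on this event. Let $w$ be a minimizer at a point $z$ with $\tilde V(z)\le t$, and let $p,m,\beta$ be as in Claim B.1. Then $\mathrm{KL}(w\|\mu)\le t$, $\operatorname{Var}(w)\le2t$ and $|\beta|\le2\sqrt t$. Also $\int(\log p)_+dw\le t+1/e\le2t$. By Markov's inequality, the set
$$S=\{a:\log p(a)\le8t,\ |a-m|^2\le8t\}$$
has $w(S)\ge1/2$, and hence $\mu(S)\ge e^{-9t}$. So some $a\in S$ satisfies $\int e^{k\Lambda(y,a)/4}d\mu(y)\le e^{k+9t}\le e^{2k}$.

For this $a$, and with $\Lambda=\Lambda(y,a)$, formula (5) gives
$$\begin{aligned}\log p(y)&=\log p(a)-\tfrac12|y-a|^2-\langle a-m,y-a\rangle+\langle\beta,A(y-a)\rangle\\&\le8t-\tfrac12|y-a|^2+\big(\sqrt{8t}+2\sqrt{t\Lambda}\big)|y-a|\\&\le24t+8t\Lambda-\tfrac14|y-a|^2.\end{aligned}$$
By Jensen's inequality, the integral in (8) is at most
$$e^{48t}\int e^{16t\Lambda}d\mu\le e^{48t}(e^{2k})^{64t/k}=e^{176t}.\qquad∎$$

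**Lemma B.5.** *If $k\ge Ct^2$, then (6) holds with probability at least $1-2e^{-ck}$.*

*Proof.* We use the following fact. If $Z\ge0$ and $\mathbb Ee^Z\le e^L$, then $\|Z\|_2\le L+\sqrt2$, because $(Z-L)_+^2\le2e^{Z-L}$.

For $g\in\mathbb R^D$, let $\xi_g(y,y')=\langle g,y-y'\rangle/|y-y'|$, with value $0$ on the diagonal, and let
$$\Gamma(g)=\iint e^{\xi_g^2/4}\,d\mu\,d\mu\ \ge1.$$
For a standard Gaussian $g$, we have $\mathbb E\Gamma(g)\le\sqrt2$.

Fix $g$ and $w,w'\in\mathcal W$, and let $Y,Y'$ be as in Claim B.3. By (8), the density of $\bar w$ has $L^2(\mu)$ norm at most $e^{88t}$. Cauchy–Schwarz gives $\mathbb Ee^{\xi_g(Y,Y')^2/8}\le e^{176t}\Gamma(g)^{1/2}$, and therefore
$$\|\xi_g(Y,Y')\|_4\le C\sqrt{t+\log\Gamma(g)}.$$
Similarly, (8) gives $\int e^{|y-a|^2/4}dw\le e^{88t}$. So the fourth central moments of $w$ and $w'$ are at most $Ct^2$, and
$$\big\||Y-Y'|\big\|_4\le C\sqrt t+|v|.$$
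Apply Claim B.3 to the seminorm $|\langle g,\cdot\rangle|$, then Cauchy–Schwarz, and finally $H\le\sqrt2$:
$$|\langle g,v\rangle|\le CH\sqrt{t+\log\Gamma(g)}\,\big(\sqrt t+|v|\big)\le C\sqrt{t\,(t+\log\Gamma(g))}\,\big(H+|v|\big).$$

The set $T=\{v/(|v|+H):w\ne w'\in\mathcal W\}$ is deterministic and lies in the unit ball. By the last display and Jensen's inequality, $\mathbb E\sup_{T}|\langle g,\cdot\rangle|\le Ct$. Now (4) with $r=c\sqrt k$ gives (6). ∎

### B.3 Proof of Theorem 4.2

Let $T$ be the convex hull of the unit vectors $(y-y')/|y-y'|$, for $y\ne y'$ in $\mathcal X$. Let $\|\cdot\|_*$ be the norm on its span with unit ball $T$. Since $\mathbb E\sup_T|\langle g,\cdot\rangle|\le C\sqrt{\log n}$, inequality (4) shows that, with probability at least $1-\delta$,
$$\big||Av|-|v|\big|\le\frac{\|v\|_*}{80\sqrt d}\qquad\text{for all }v\in\operatorname{span}T.\tag{9}$$
This event does not involve $\mu$ or $\lambda$, and it is invariant under rescaling $\mathcal X$. So we may work on it with $h=1$.

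Take $\mathcal W=\{w\ll\mu:\operatorname{Var}(w)\le7d\}$. For $y,y'\in\mathcal X$ we have $\|y-y'\|_*\le|y-y'|$. So for $w,w'\in\mathcal W$, Claim B.3 gives
$$\|v\|_*\le2H\sqrt{14d+|v|^2/2}\le8\sqrt d\,(H+|v|).$$
Together with (9), this proves (6).

Formula (1) with bandwidth $\sqrt2$, at the point $m(w)$, gives
$$\mathrm{KL}(w\|\mu)+\tfrac14\operatorname{Var}(w)\ge-\log\|f_{\mu,\sqrt2}\|_\infty\ge t-d.$$
Consequently,
$$\tilde E(z,w)\le t\quad\Longrightarrow\quad\tfrac14\operatorname{Var}(w)+|z-Am(w)|^2\le d.\tag{10}$$
Taking $z=Am(w)$ shows that $\mathcal W$ contains every $w$ with $F(w)\le t$. Lemma B.2 now gives part 1.

By (9), $A$ changes distances in $\mathcal X$ by a factor between $0.9$ and $1.1$. Hence $0.81\operatorname{Var}(w)\le\operatorname{Var}(Aw)\le1.21\operatorname{Var}(w)$. Moreover,
$$\int|z-Ay|^2dw=\operatorname{Var}(Aw)+|z-Am(w)|^2.$$
So the polytope in part 2 lies in $\mathcal W$, and by (10) it contains every $w$ with $\tilde E(z,w)\le t$. Lemma B.2 gives convexity on it. ∎

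### B.4 Proof of Theorem 4.4

Write $K_x(y)=e^{-|x-y|^2/2}$. We express each $K_x$ as an average of the functions
$$\varphi(y)=\varphi_{a,\xi,\zeta}(y)=n^{-1/2}\exp\Big(\zeta+\langle\xi,y-a\rangle-\tfrac{17}{32}|y-a|^2\Big),$$
and then apply (3).

**Step 1: two events.** Define a prior under which $a,\xi,\zeta$ are independent, $\xi\sim\mathcal N(0,I/16)$, and $\zeta$ has density $\frac12(1+|\zeta|)^{-2}$.

For the first inequality of the theorem, let $\mu=P$, draw $a$ from $P$, and put
$$Z=\sum_{i=1}^n\Big(P\varphi-\varphi(X_i)-\tfrac12P\varphi^2\Big).$$
For the second, let $\mu$ be the clean empirical measure, take $a=X_j$ with $j$ uniform on $\{1,\dots,n\}$, and put
$$Z=\sum_{i\ne j}\Big(\varphi(X_i)-P\varphi-\tfrac12\varphi(X_i)^2\Big).$$
In the second case the parameter is the index $j$, so the prior does not depend on the data.

For $r\ge0$, we have $e^{-r}\le1-r+r^2/2$ and $e^{r-r^2/2}\le1+r$. These give $\mathbb Ee^Z\le1$ for each parameter value, after conditioning on $X_j$ in the second case. By Markov's inequality and (3), in each case there is an event of probability at least $1-\alpha/2$ on which
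$$\mathbb E_\nu Z\le\mathrm{KL}(\nu\|\mathrm{prior})+\log(2/\alpha)\tag{11}$$
for every parameter distribution $\nu$ under which $Z$ is integrable.

**Step 2: the choice of $\nu$.** Fix $x$ and put
$$M_r=\int K_x^r\,d\mu,\qquad u=M_1,\qquad\sigma=\log\frac{M_1}{M_{3/2}}\ge0,\qquad\ell=\ell(u),\qquad\eta=(1+\sigma)\sqrt{\frac{2\ell}{nu}}.$$
Under $\nu$, draw $a$ from $K_x^{7/4}d\mu/M_{7/4}$. Given $a$, draw independently $\xi\sim\mathcal N(x-a,I/16)$ and $\omega$ uniform on $[1-\ell^{-1/2},1+\ell^{-1/2}]$. Set $\zeta=\log(\sqrt n\,\eta\,\omega K_x(a))$.

With $\kappa=\mathbb E\omega^2=1+1/(3\ell)$, Gaussian integration gives
$$\mathbb E_\nu[\varphi(y)\mid a]=\eta K_x(y),$$
$$\mathbb E_\nu[\varphi(y)^2\mid a]=\kappa\eta^2K_x(y)^2e^{|y-a|^2/16}\le\kappa\eta^2K_x(y)^{7/4}K_x(a)^{-1/4}.$$
The last step uses $|y-a|^2\le2|x-y|^2+2|x-a|^2$. Averaging over $a$ and over $y\sim\mu$ gives
$$\mathbb E_\nu\int\varphi^2d\mu\le\kappa\eta^2M_{3/2}=\kappa\eta^2ue^{-\sigma}.$$

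Let $G=f_P(x)-\hat f^0(x)$ in the first case, and $G=\hat f^0(x)-f_P(x)-1/n$ in the second, where $1/n$ accounts for the omitted index. In both cases,
$$\mathbb E_\nu Z\ge n\eta G-\tfrac12n\kappa\eta^2ue^{-\sigma}.\tag{12}$$

**Step 3: the divergence.** The function $r\mapsto\log M_r$ is convex. Its secant slope on $[1,3/2]$ is $-2\sigma$, and its derivative at $7/4$ is $-\frac12\mathbb E_\nu|x-a|^2$. Therefore
$$\mathbb E_\nu|x-a|^2\le4\sigma,\qquad-\log M_{7/4}\le\log(1/u)+\tfrac32\sigma.$$
By the chain rule, $a$ and $\xi$ together contribute to $\mathrm{KL}(\nu\|\mathrm{prior})$ the amount
$$-\log M_{7/4}+\big(8-\tfrac78\big)\mathbb E_\nu|x-a|^2\le\log(1/u)+30\sigma.$$

Given $a$, the density of $\zeta$ is at most $\sqrt\ell$. Since $\ell\ge\max\{32,\log(1/u)\}$,
$$1+\mathbb E_\nu|\zeta|\le2+\tfrac12\log(2\ell/u)+3\sigma\le\ell+3\sigma.$$
By Jensen's inequality, $\zeta$ contributes at most
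$$\log(2\sqrt\ell)+2\log(\ell+3\sigma)\le\log2+\tfrac52\log\ell+\sigma.$$

Put $\tau=\log(1/(\alpha u))$. Then $\ell=\tau+3\log(1+\tau)+32\le32(1+\tau)$, and so
$$\mathrm{KL}(\nu\|\mathrm{prior})+\log(2/\alpha)\le\tau+\log4+\tfrac52\log\ell+31\sigma\le\big(\ell-\tfrac13\big)(1+\sigma).\tag{13}$$

**Step 4: conclusion.** Combine (11), (12) and (13), and use $(1+\sigma)e^{-\sigma}\le1$:
$$G\le\sqrt{\frac{u\ell}{2n}}\Big(1+\frac1{3\ell}\Big)+\sqrt{\frac{u\ell}{2n}}\Big(1-\frac1{3\ell}\Big)=b(u).$$
Here $u=f_P(x)$ in the first case and $u=\hat f^0(x)$ in the second. The two events of Step 1 do not depend on $x$, which completes the proof. ∎

### B.5 Proof of Corollary 4.5

Work on the events of Theorem 4.4 and of Theorem 4.2, the latter applied to the observed sample with $\lambda=1/n$ and $d=\log(en)$. Assumption 2 gives $\|\hat f-\hat f^0\|_\infty\le\rho$. The bounds $B_-(\hat f)\le f_P\le B_+(\hat f)$ then follow from the definitions.

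By monotonicity of $B_\pm$,
$$\{\hat f\ge s_1\}\subset\{f_P\ge B_-(s_1)\}\subset\{f_P\ge s\}\subset\{\hat f\ge s_2\}.$$
The rank of a composition is at most the rank of each factor. Losslessness allows us to replace $\hat f$ by $\tilde f$, which proves part 2.

For part 1, let $u=\max\{f_P(x),\hat f^0(x)\}$. The square roots of these two values differ by at most $n^{-1/2}$ if $u\le1/n$, and by at most $(b(u)+1/n)/\sqrt u$ otherwise. Hence
$$\big\|\sqrt{\hat f}-\sqrt{f_P}\big\|_\infty\le\sqrt\rho+\frac{1+\sqrt{2\ell(1/n)}}{\sqrt n}.$$
The modules of $\sqrt{\hat f}$ and $\sqrt{\tilde f}$ are isomorphic at levels at least $n^{-1/2}$. At levels at most $0$, both are the homology of a point. They are therefore $n^{-1/2}$-interleaved, and stability gives part 1. ∎

## C Details and Proofs for Section 5

Again $h=1$.

*Proof of Proposition 5.1.* For two points at distance $r>2$, the KDE has two modes of height above $1/2$, whose components merge at level $e^{-r^2/8}$. So the degree-zero diagram has one finite bar, of length above $0.17$ when $r=3$. After projection, $r^2=9\chi_k^2/k$. With probability at least $c$, this exceeds $9(1+k^{-1/2})$, and then the death level moves by at least $c/\sqrt k$. Any other matching of the bar costs at least a constant. ∎

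*Proof of Proposition 5.2.* Let $\mu$ be uniform on $\{\pm Re_i\}\subset\mathbb R^q$. For the Gaussian kernel, take $R^2=2\log(1/\lambda)>q$. Then
$$f(x)=\lambda\Big(1+\tfrac12(R^2/q-1)|x|^2+O(|x|^4)\Big).$$
For the second kernel, take $R^2=1-1/q$. Near the origin,
$$f(x)=q^{-2}+\frac{4R^2-2}{q}|x|^2+|x|^4.$$
In both cases, $0$ is a strict local minimum with $f(0)\ge\lambda$.

Choose a small sphere around $0$ and levels $s_1>s_2>f(0)$ with $f\ge s_1$ on the sphere. The sphere is nontrivial in $H_{q-1}(\mathbb R^q\setminus\{0\})$, so the map $H_{q-1}\{f\ge s_1\}\to H_{q-1}\{f\ge s_2\}$ is nonzero. For a continuous function $g$ on $\mathbb R^k$, the corresponding map factors through the homology of the open set $\{g>s_2\}$. That homology vanishes in degrees at least $k$. Hence $k\ge q$. ∎

*Proof of Proposition 5.3.* Let $\mu$ be uniform on $\{0,Re_1,\dots,Re_n\}$, and let $\lambda=e^{-d}/(n+1)$. Take $R^2>2d$ large enough that $\|f_{\mu,\sqrt2}\|_\infty\le e/(n+1)$.

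If $k\le cd\log n$, then $k\le\sqrt n$. The Gelfand width bound gives $v\in\ker A$ with $\|v\|_1=1$ and $|v|^2\ge2/d$. Put $w_i=d|v_i|/R^2$ for $i\ge1$, $w_0=1-d/R^2$, and $z=Am(w)$. Then
$$\tilde E(z,w)\le\log(n+1)+d/2<\log(1/\lambda).$$
Perturb $w$ in the direction $\dot w_i=v_i/R$, $\dot w_0=-\sum_iv_i/R$. The mean moves in the direction $v\in\ker A$. So the second derivative of the objective is
$$\sum_{i:\,w_i>0}\frac{\dot w_i^2}{w_i}-|v|^2\le\frac1d+\frac2{R^2}-\frac2d<0.\qquad∎$$

*Proof of Proposition 5.4.* Let $P$ be uniform on $J$ points at mutual distance $R$. Let $n\to\infty$ and then $R\to\infty$. At these points, $f_P\to1/J$, and $\sqrt{nJ}(f_P-\hat f^0)$ converges in law to $(g_j-\bar g)_{j\le J}$, where the $g_j$ are independent standard Gaussians with average $\bar g$. As $J\to\infty$, the maximum of this vector is $(1+o_{\mathbb P}(1))\sqrt{2\log J}$, whereas $\ell(1/J)=(1+o(1))\log J$. So with a factor smaller than $2$, the coverage tends to zero. ∎

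## D Related Work

**Random projection and persistent homology.** Sheehy [10] showed that a projection to $O(\varepsilon^{-2}\log n)$ dimensions preserves the Čech filtration up to a factor $1+\varepsilon$. Lotz [11] replaced $\log n$ by a squared Gaussian width. Similar results hold for the $k$-distance [12] and for a Gaussian kernel power distance [13]. For the KDE itself, Lee et al. [14] preserve the height of the mode up to a factor $1-\varepsilon$. All these bounds contain the factor $\varepsilon^{-2}$. To our knowledge, Theorem 4.1 is the first to preserve the KDE filtration exactly, in a dimension independent of both $n$ and $D$.

**Duality and finite-dimensional reduction.** Formula (1) is classical, and the correspondence between critical points of $V$ and $F$ is an instance of Toland duality [15]. Carlsson and Carlsson [16] used a Legendre transform to model the superlevel sets of a Gaussian KDE by shapes in the original space. Eliminating variables in which a functional is convex is the idea of saddle point reduction [17]. Reaching an exact solution from a sketch of constant accuracy is familiar in least squares [18], and (9) is a restricted eigenvalue inequality of the kind in [19]. The new step here is that entropy supplies convexity in the directions that a polylogarithmic projection misses, for an arbitrary distribution.

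**Confidence bands.** Kernel mean embeddings give a dimension-free band of constant width $O(n^{-1/2})$ [20], which is uninformative below that level. Bounds adapted to the volume dimension [21] and relative deviation bounds [22] depend on a VC-type complexity of the kernel class, which grows with $D$. Dimension-free relative bounds with additional logarithms are known for smooth losses over norm-bounded classes [23]. Our proof uses the PAC-Bayesian method of Gaussian perturbations [24, 25], with the perturbation anchored at a random data point. The level-dependent term $\log(1/u)$ parallels the multiscale calibration of [26].

## E Limitations

We do not determine the optimal lossless dimension, which lies between orders $\log(1/\lambda)$ and $\log^2(1/\lambda)$. Evaluating the reduced density uses the pairwise distances of the original features, so the method reduces the dimension of the topological computation and does not compress the data. The constants in Theorems 4.1 and 4.2 are not optimized, and we make no claim about the 32 dimensions used in [3].

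The band concerns the average KDE at a fixed bandwidth. A bandwidth selected from $J$ prespecified candidates is covered by replacing $\alpha$ with $\alpha/J$. The results are theoretical, and we have not tested them on image features.
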